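# A pathwise proof of ergodicity for adaptive piecewise deterministic Monte Carlo algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Zig-Zag and Bouncy Particle samplers of Bertazzi and Bierkens learn a preconditioner and a refreshment rate while they run. We give a short, self-contained proof that these algorithms satisfy the containment condition, are ergodic, and obey a weak law of large numbers. Both samplers are treated with one elementary inequality, which bounds the potential energy gained along a trajectory. It gives a drift condition directly in discrete time, with a Lyapunov function that does not depend on the adapted parameters. No generator and no earlier ergodicity theorem is used. The proof also shows that adaptation need not be confined to a compact set.

*MSC2020:* 60J25, 65C05. *Keywords:* adaptive MCMC, Zig-Zag sampler, Bouncy Particle sampler, containment, ergodicity.

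## 1. Introduction

The Zig-Zag sampler (ZZS) [7] and the Bouncy Particle sampler (BPS) [9, 14] are the two best known piecewise deterministic Monte Carlo (PDMC) algorithms. They sample from a density $\pi\propto e^{-U}$ by moving a particle along straight lines and changing its velocity at random times. Geometric ergodicity was proved in [8] for the ZZS and in [11, 12] for the BPS. A recent survey is [6].

Both samplers can be slow on anisotropic targets. Bertazzi and Bierkens [5] therefore introduced versions that learn a preconditioning matrix $M$ and a refreshment rate during the simulation. Their main results [5, Theorems 3.8 and 3.10] give containment, ergodicity and a weak law of large numbers. Adaptive samplers on the sphere, where the state space is compact, were later studied in [4].

The proof in [5], which is the only one we know, starts from the Lyapunov functions of [8] and [12]. These contain carefully tuned factors that depend on the direction of the velocity. One then has to follow the dependence on the parameters through both generator estimates and through the coupling of [12], and transfer the results to discrete time. For general $M$ the Lyapunov functions depend on $M$. For this reason adaptation is allowed only in a compact set, following [10], except for the ZZS with diagonal $M$.

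We replace these steps by an observation about trajectories. The rate of change of $U$ is a sum of *slopes*, one for each bounce clock. Until a clock rings, the energy gained through its slope is at most a standard exponential variable. The bounce makes the slope negative, and until the next refreshment only the curvature of $U$ can make it positive again. Thus the particle can climb very little. In the tails the ZZS always descends steeply, and the BPS does so with probability bounded below. It follows that
$$e^{U(x)/4}\quad\text{(ZZS)},\qquad e^{\beta U(x)^\zeta}+e^{|\theta|^2/4}\quad\text{(BPS)}$$
are Lyapunov functions for one time step, simultaneously for all values of the parameters.

Our contribution is this energy bound (Lemma 4.1) and the two drift conditions derived from it. The other ideas have precedents.

- Exponential clocks are read as energy budgets in [14].
- The picture of a BPS that follows level sets in the tails and descends after refreshments appears in the fluid limits of [1], for convex potentials.
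- Negative powers of $\pi$ are classical Lyapunov functions for Metropolis algorithms [16]. Our function for the BPS is the weight in the convergence statement of [12, Theorem 4], and the comparison of $|\theta|^2$ with $U^\zeta$ also comes from [12].
- Minorisation by prescribing a few events is standard; see [9, 11] and [5, Lemma B.2].
- The passage from drift and minorisation to ergodicity of an adaptive algorithm is due to [15, 3].

Section 2 describes the algorithms and Section 3 states the theorems, which are proved in Section 4. To keep the paper self-contained, Appendix A proves the two known propositions that we use.

## 2. The adaptive schemes

Throughout, $U\in\mathcal C^2(\mathbb R^d)$ and $\pi\propto e^{-U}$ is a probability density. We fix an arbitrary time step $h>0$ and a compact set $\mathcal M$ of invertible matrices, and choose $L$ such that $\|M\|,\|M^{-1}\|\le L$ on $\mathcal M$.

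### 2.1. The preconditioned ZZS and BPS

Let $M\in\mathcal M$ and $g(x)=M^T\nabla U(x)$. For both samplers the state $(X(t),\Theta(t))$ satisfies $\dot X=M\Theta$, and $\Theta$ changes only at *bounces* and *refreshments*. Refreshments occur at the times of an independent Poisson process of constant rate $\lambda$.

**The ZZS.** Here $E=\mathbb R^d\times\{-1,1\}^d$, and $\psi$ is the uniform law on $\{-1,1\}^d$. There are $k=d$ slopes $s_i(x,\theta)=\theta_ig_i(x)$. The component $\theta_i$ flips at rate $(s_i)_++\gamma_i$. The excess switching rate $\gamma_i(x,\theta)$ is measurable, does not depend on $\theta_i$, and satisfies
$$0<\gamma_{\min}\le\gamma_i\le\gamma_{\max}<\infty.\tag{2.1}$$
The flips at rate $(s_i)_+$ are the bounces of type $i$. The other flips are produced by refreshments at rate $\lambda=d\gamma_{\max}$: at each of them, choose $i$ uniformly and flip $\theta_i$ with probability $\gamma_i/\gamma_{\max}$. The parameter is $\Gamma=(M,\gamma)$.

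**The BPS.** Here $E=\mathbb R^d\times\mathbb R^d$ and $\psi=\mathcal N(0,I_d)$. There is $k=1$ slope, $s_1(x,\theta)=\langle\theta,g(x)\rangle$. Bounces occur at rate $(s_1)_+$ and reflect $\theta$ in the hyperplane $g(x)^\perp$. A refreshment redraws $\theta$ from $\psi$. The parameter is $\Gamma=(M,\lambda)$, with
$$0<\lambda_{\min}\le\lambda\le\lambda_{\max}<\infty.\tag{2.2}$$

Write $s_i(t)=s_i(X(t),\Theta(t))$. The following properties are immediate for both processes.

- **(P1)** $\frac{d}{dt}U(X(t))=\sum_{i=1}^k s_i(t)$.
- **(P2)** A bounce of type $i$ occurs at rate $(s_i)_+$. It changes the sign of $s_i$, and preserves the other slopes and $|\Theta|$.
- **(P3)** Between events, $|\dot s_i(t)|\le L^2|\Theta(t)|^2\,\|\nabla^2U(X(t))\|$.

There is no explosion, because $|\Theta|$ is constant between refreshments and the rates are locally bounded.

We use two standard descriptions of the event times. First, the bounce clock of type $i$ rings when the integral of $(s_i)_+$ reaches an independent $\mathrm{Exp}(1)$ threshold, and it is then restarted with a new threshold. By lack of memory we may also restart all bounce clocks at every refreshment. Second, the probability that the events in $[0,t]$ are exactly those of a given list has the following density in the event times:
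$$\Big(\prod_{\text{listed events}}\text{rate of the event}\Big)\exp\Big(-\int_0^t\text{total rate}\Big).\tag{2.3}$$

Let $\mathcal Y$ be the set of parameters, and let $P_\Gamma$ be the transition kernel over time $h$.

**Proposition 2.1** ([7, 9, 13, 5]). *The measure $\mu=\pi\otimes\psi$ is invariant for every $P_\Gamma$.*

A proof is given in Appendix A.1.

### 2.2. Adaptive PDMC algorithms

An *adaptive algorithm* is a sequence of states $Z_n=(X_n,\Theta_n)\in E$ and parameters $\Gamma_n\in\mathcal Y$. It starts from a given $(z_0,\Gamma_0)$, is adapted to a filtration $(\mathcal F_n)$, and satisfies
$$\mathbb P(Z_{n+1}\in\cdot\mid\mathcal F_n)=P_{\Gamma_n}(Z_n,\cdot).$$
As usual, the kernels are taken to depend measurably on the parameter.

In the scheme of [5, Algorithm 1], a candidate parameter is computed from the past at each step. It is adopted with probability $p_n$, provided that the state lies in a chosen set $B$. The only feature of this scheme that we need is
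$$\mathbb P(\Gamma_{n+1}\ne\Gamma_n)\le p_n.\tag{2.4}$$

## 3. Theoretical results

### 3.1. Theory of adaptive MCMC

Let $\|\nu-\nu'\|_{\rm TV}=\sup_A|\nu(A)-\nu'(A)|$, and define
$$T_\varepsilon(z,\Gamma)=\inf\{n\ge1:\|P^n_\Gamma(z,\cdot)-\mu\|_{\rm TV}\le\varepsilon\},\qquad D_n=\sup_{z}\|P_{\Gamma_{n+1}}(z,\cdot)-P_{\Gamma_n}(z,\cdot)\|_{\rm TV}.$$
*Containment* means that $(T_\varepsilon(Z_n,\Gamma_n))_{n\ge0}$ is bounded in probability for each $\varepsilon>0$. *Diminishing adaptation* means that $D_n\to0$ in probability. The conclusions we seek, for every $(z_0,\Gamma_0)$, are ergodicity,
$$\|\mathbb P(Z_n\in\cdot)-\mu\|_{\rm TV}\to0,\tag{3.1}$$
and the weak law of large numbers,
$$\frac1N\sum_{n=1}^Nf(Z_n)\to\mu(f)\quad\text{in probability, for all bounded measurable }f.\tag{3.2}$$

**Proposition 3.1** (after [15, 3]). *Let the kernels $P_\Gamma$ have a common invariant law $\mu$, and let $V:E\to[0,\infty)$ be measurable. Assume the following.*

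*(a) For each $r$ there are $m\in\mathbb N$, $\delta>0$ and probability measures $\nu_\Gamma$ such that $P_\Gamma^m(z,\cdot)\ge\delta\nu_\Gamma$ whenever $V(z)\le r$ and $\Gamma\in\mathcal Y$.*

*(b) There are $\rho\in(0,1)$ and $b<\infty$ such that $P_\Gamma V\le\rho V+b$ for all $\Gamma\in\mathcal Y$.*

*Then every adaptive algorithm satisfies containment. Under diminishing adaptation it also satisfies (3.1) and (3.2).*

A proof is given in Appendix A.2.

### 3.2. Convergence properties of adaptive PDMC algorithms

We begin with the ZZS.

**Assumption 3.2.** As $|x|\to\infty$,
$$U(x)\to\infty\qquad\text{and}\qquad\frac{\max(1,\|\nabla^2U(x)\|)}{|\nabla U(x)|}\to0.$$

**Theorem 3.3.** *Under Assumption 3.2, every adaptive ZZS with preconditioners in $\mathcal M$ and excess switching rates as in (2.1) satisfies containment. If (2.4) holds with $p_n\to0$, it satisfies diminishing adaptation. Whenever diminishing adaptation holds, so do (3.1) and (3.2).*

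*Remark.* This contains both cases of [5, Theorem 3.8]. That theorem assumes $|\nabla U|/U\to0$ in place of $U\to\infty$. Since $|\nabla U|\to\infty$, this forces $|U|\to\infty$. Then $U$ has constant sign on each component of the complement of a large ball, and the sign is positive because $e^{-U}$ is integrable. Hence Assumption 3.2 holds.

For the BPS we use the growth condition of [12, A7].

**Assumption 3.4.** $U(x)\to\infty$ as $|x|\to\infty$, and there are $\zeta\in(0,1)$ and $c,C>0$ such that, outside a compact set,
$$c\,U^{1-\zeta}\le|\nabla U|\le C\,U^{1-\zeta},\qquad\|\nabla^2U\|\le C\,U^{1-2\zeta}.$$

**Theorem 3.5.** *Under Assumption 3.4, every adaptive BPS with preconditioners in $\mathcal M$ and refreshment rates as in (2.2) satisfies containment. If (2.4) holds with $p_n\to0$, it satisfies diminishing adaptation. Whenever diminishing adaptation holds, so do (3.1) and (3.2).*

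*Remark.* This contains [5, Theorem 3.10], whose hypotheses include Assumption 3.4. Neither of our theorems restricts the region in which adaptation takes place, so one may always take $B=E$.

## 4. Proofs of the main theorems

We verify the two conditions of Proposition 3.1. The positive constants $c,C$ may change from line to line. They never depend on $\Gamma$ or on the starting point $(x,\theta)$.

### 4.1. An energy bound for both samplers

**Lemma 4.1.** *Start either process at $(x,\theta)$, and let $H=L^2\sup_{t\le h}|\Theta(t)|^2\|\nabla^2U(X(t))\|$. There is a random variable $S\ge0$ with $\mathbb Ee^{S/2}\le C$ such that*
$$U(X(h))-U(x)\le 2S+kh^2H-\int_0^h\sum_{i=1}^k|s_i(t)|\,dt.\tag{4.1}$$

*Proof.* The $N\sim\mathrm{Poisson}(\lambda h)$ refreshments cut $[0,h]$ into intervals $I_0,\dots,I_N$. Let $\eta_{ij}$ be the threshold given to clock $i$ at the start of $I_j$, and put $S=\sum_{j=0}^N\sum_{i=1}^k\eta_{ij}$. The thresholds are independent $\mathrm{Exp}(1)$ variables, independent of $N$. Therefore
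$$\mathbb Ee^{S/2}=\mathbb E\,2^{k(N+1)}=2^ke^{\lambda h(2^k-1)}\le C.$$

Fix $i$ and $j$. Up to the first bounce of type $i$ in $I_j$, or on all of $I_j$ if there is none, the integral of $(s_i)_+$ is at most $\eta_{ij}$. Just after that bounce, $s_i\le0$. On the rest of $I_j$, the slope $s_i$ jumps only downwards by (P2), and grows at rate at most $H$ by (P3). So $s_i(t)\le Ht$ there. Summing over $i$ and $j$ gives
$$\int_0^h\sum_i(s_i(t))_+\,dt\le S+\tfrac12kh^2H.$$
Now use (P1) and the identity $s=2s_+-|s|$. ∎

### 4.2. The Zig-Zag sampler

#### 4.2.1. Minorisation condition

**Lemma 4.2.** *For each compact $K\subset E$ there are $m\in\mathbb N$, $\delta>0$ and probability measures $\nu_M$ such that the ZZS satisfies $P_\Gamma^m(z,\cdot)\ge\delta\nu_M$ for all $z\in K$ and $\Gamma\in\mathcal Y$.*

*Proof.* Use the coordinates $y=M^{-1}x$, in which the velocity is $\theta$. Choose $r$ such that $|y|\le r$ on $K$ for all $M\in\mathcal M$, and choose $m$ such that $t=mh>r+2$. Up to time $t$, every flip rate lies in $[\gamma_{\min},C]$.

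For $a_i\in(0,t-1)$ and $b_i\in(0,1)$, prescribe the following flips and no others. If $\theta_i=-1$, component $i$ flips at time $a_i$. If $\theta_i=1$, it flips at times $b_i$ and $b_i+a_i$. By (2.3), these times have joint density at least $c=\min(1,\gamma_{\min})^{2d}e^{-dCt}$ almost everywhere.

In both cases component $i$ ends with velocity $1$ and position $y_i+t-2a_i$. As $a_i$ varies, this position covers $[0,1]$. Integrating out the $b_i$ shows that the law at time $t$ dominates $2^{-d}c$ times the uniform law on $[0,1]^d\times\{(1,\dots,1)\}$. Let $\nu_M$ be the image of that law under $(y,\theta)\mapsto(My,\theta)$. ∎

#### 4.2.2. Drift condition

**Lemma 4.3.** *Under Assumption 3.2, the ZZS satisfies condition (b) of Proposition 3.1 with $V(x,\theta)=e^{U(x)/4}$.*

*Proof.* Put $G=|\nabla U(x)|$. Up to time $h$, the position stays within distance $Lh\sqrt d$ of $x$. The gradient of $\log|\nabla U|$ has norm at most $\|\nabla^2U\|/|\nabla U|$, which tends to $0$ at infinity. For large $|x|$ we therefore have $G/2\le|\nabla U(X(t))|\le2G$ for all $t\le h$. Consequently, uniformly over paths and parameters as $|x|\to\infty$,
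$$H=o(G),\qquad\sum_i|s_i(t)|\ge|g(X(t))|\ge\frac{G}{2L}.$$
For large $|x|$, (4.1) now gives $U(X(h))-U(x)\le2S-hG/(4L)$, and so
$$P_\Gamma V(x,\theta)\le Ce^{-hG/(16L)}\,V(x,\theta).$$
Since $G\to\infty$, we have $P_\Gamma V\le V/2$ outside a compact set. On that set $P_\Gamma V$ is uniformly bounded, because the speed is bounded. ∎

### 4.3. The Bouncy Particle sampler

#### 4.3.1. Minorisation condition

**Lemma 4.4.** *The conclusion of Lemma 4.2 holds for the BPS, with $m=1$.*

*Proof.* Again let $y=M^{-1}x$. Consider the paths on $[0,h]$ with no bounce and exactly two refreshments, at times $a\in(0,h/3)$ and $b\in(2h/3,h)$, with new velocities $v$ and $v'$. Such a path ends at $(y',v')$, where
$$y'=y+a\theta+(b-a)v+(h-b)v'.$$
If $z\in K$ and $(y',v')\in[0,1]^{2d}$, this equation gives $|v|\le C$. The path then stays in a fixed compact set, on which the total rate is bounded. By (2.3), and because the Gaussian density is bounded below on compact sets, the density of $(a,b,v,v')$ at such points is at least $c$.

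The map $v\mapsto y'$ is a bijection with Jacobian $(b-a)^d\le h^d$. Changing variables and integrating out $a$ and $b$ shows that the law at time $h$ dominates a fixed multiple of the uniform law on $[0,1]^{2d}$. Take $\nu_M$ to be the image of that law, as before. ∎

#### 4.3.2. Drift condition

Adding a constant to $U$ changes neither the process nor Assumption 3.4, so we may assume that $U\ge1$. Then $W=U^\zeta$ has a bounded gradient.

**Lemma 4.5.** *Under Assumption 3.4 there is $\beta\in(0,\frac12]$ such that the BPS satisfies condition (b) of Proposition 3.1 with $V(x,\theta)=e^{\beta W(x)}+e^{|\theta|^2/4}$.*

*Proof.* The constants $c,C$ below do not depend on $\beta\in(0,\frac12]$. Put
$$w=W(x),\qquad G=U(x)^{1-\zeta},\qquad R=\max_{t\le h}|\Theta(t)|,\qquad F=\{R^2\le8\beta w\}.$$
Since $W$ is Lipschitz,
$$|W(X(t))-w|\le CR\qquad\text{for }t\le h.\tag{4.2}$$

*Fast paths.* The speed $|\Theta|$ equals $|\theta|$ until the first refreshment, and afterwards it equals the norm of the latest Gaussian draw. Hence
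$$\mathbb Ee^{|\Theta(h)|^2/4}\le e^{-\lambda_{\min}h}e^{|\theta|^2/4}+C,\tag{4.3}$$
and $\mathbb Ee^{R^2/5}\le e^{|\theta|^2/5}+\lambda h\int e^{|v|^2/5}\psi(dv)$. On $F^c$, (4.2) gives $\beta W(X(h))\le R^2/8+CR\le R^2/5+C$. Therefore
$$\mathbb E\big[e^{\beta W(X(h))};F^c\big]\le Ce^{|\theta|^2/5}.\tag{4.4}$$

*Slow paths.* Suppose that $w$ is large. On $F$ we have $R\le2\sqrt w$, so (4.2) gives $w/2\le W(X(t))\le2w$ for $t\le h$. Assumption 3.4 then yields, on $F$,
$$|g(X(t))|\ge cG,\qquad H\le CR^2\,\frac Gw\le C\beta G.$$

Let $A$ be the event that $[0,h]$ contains exactly one refreshment, at a time $\tau\le h/2$, and that $|s_1(\tau)|\ge|g(X(\tau))|$. The new velocity is standard Gaussian and independent of $X(\tau)$, so
$$\mathbb P(A)\ge\tfrac12\lambda_{\min}h\,e^{-\lambda_{\max}h}\,\mathbb P(|\mathcal N(0,1)|\ge1)=:p>0.$$
By (P2) and (P3), $|s_1|$ is $H$-Lipschitz between refreshments. Thus $\int_0^h|s_1|\,dt\ge\frac h2(cG-hH)$ on $A\cap F$, and (4.1) becomes
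$$U(X(h))-U(x)\le2S+C\beta G-cG\,\mathbf 1_A\qquad\text{on }F.$$
Concavity of $u\mapsto u^\zeta$ gives $W(X(h))-w\le\zeta\,\big(U(X(h))-U(x)\big)/G$. If $w$ is so large that $G\ge1/\beta$, we obtain
$$\beta\big(W(X(h))-w\big)\le\beta^2(2S+C)-c\beta\,\mathbf 1_A\qquad\text{on }F.$$

Now apply $e^{a-a'}\le e^a-(1-e^{-a'})$, which holds for $a,a'\ge0$, and Jensen's inequality $\mathbb Ee^{2\beta^2S}\le(\mathbb Ee^{S/2})^{4\beta^2}$. This gives
$$\mathbb E\big[e^{\beta(W(X(h))-w)};F\big]\le e^{C\beta^2}-p\,(1-e^{-c\beta})=:\rho_0.$$
Since $\rho_0=1-pc\beta+O(\beta^2)$, we can fix $\beta$ such that $\rho_0<1$. The bound then holds for all $w$ above some $w_0$. If $w\le w_0$, then (4.2) gives $W(X(h))\le w_0+C\sqrt{w_0}$ on $F$. So there is $b_0<\infty$ such that, for all starting points and parameters,
$$\mathbb E\big[e^{\beta W(X(h))};F\big]\le\rho_0e^{\beta w}+b_0.\tag{4.5}$$

Finally, add (4.3), (4.4) and (4.5). Since $e^{|\theta|^2/5}=o(e^{|\theta|^2/4})$, the drift condition holds for any $\rho<1$ larger than both $\rho_0$ and $e^{-\lambda_{\min}h}$. ∎

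### 4.4. Finalising the proofs of Theorems 3.3 and 3.5

Lemmas 4.3 and 4.5 give condition (b) of Proposition 3.1. In both cases $V$ has compact sublevel sets, so Lemmas 4.2 and 4.4 give condition (a). Moreover, $D_n=0$ unless $\Gamma_{n+1}\ne\Gamma_n$, so (2.4) with $p_n\to0$ implies diminishing adaptation. Both theorems follow from Propositions 2.1 and 3.1. ∎

## 5. Discussion

A particle that points uphill increases $U$ at that instant. A drift condition for the generator must therefore use a function that also depends on the direction of motion. Over a time step of positive length this is unnecessary, because Lemma 4.1 bounds the total climb. This is why the Lyapunov functions become simple and independent of $M$, and why the compact adaptation set can be dropped.

The lower bound $\gamma_{\min}>0$ is used only in Lemma 4.2. Bertazzi and Bierkens expect their theorem to remain true when $\gamma_{\min}=0$. We do not prove this, but Lemma 4.3 reduces it to a uniform minorisation condition on compact sets.

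## Appendix A. Proofs of the two known propositions

### A.1. Proof of Proposition 2.1

We use the familiar symmetry under reversal of time and velocity; see for instance [2]. First consider the dynamics on $[0,t]$ without refreshments. For a finite list $\omega$ of bounce times and types, let $z'=(x',\theta')$ be the endpoint of the path from $z=(x,\theta)$ that bounces according to $\omega$. A BPS bounce at a point where $g=0$ is taken to be the identity. The map $z\mapsto z'$ is a bijection that preserves $dx\,\psi(d\theta)$, since each free flight and each bounce is one.

Let $q(z,\omega)$ be the density (2.3), so that $\int q(z,\omega)\,d\omega=1$. The reversed path starts at $(x',-\theta')$ and follows the reversed list $\omega^*$. Its slopes are $-s_i$, and by (P2) its rates at the bounces are the same as those of the original path. By (P1),
$$U(x')-U(x)=\int_0^t\sum_i\big((s_i)_+-(-s_i)_+\big).$$
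Hence
$$e^{-U(x)}q(z,\omega)=e^{-U(x')}q\big((x',-\theta'),\omega^*\big).$$
Multiply by $f(z')$ with $f\ge0$, change variables from $z$ to $z'$, and integrate over $\omega$. This shows that the dynamics without refreshments preserves $\mu$.

A refreshment also preserves $\mu$. For the BPS this is clear. For the ZZS, the kernel on $\{-1,1\}^d$ is symmetric, because $\gamma_i$ does not depend on $\theta_i$. Given the refreshment times, the transition over $[0,h]$ is therefore a composition of kernels that preserve $\mu$. ∎

### A.2. Proof of Proposition 3.1

*Containment.* Iterating (b) gives
$$\mathbb EV(Z_n)\le V(z_0)+\frac b{1-\rho}\tag{A.1}$$
for every adaptive algorithm, including those with a constant parameter. Fix $r$ and $\varepsilon>0$. By (A.1) and Markov's inequality, there is a sublevel set $K$ of $V$ such that $\mu(K^c)\le\varepsilon$ and $P^n_\Gamma(z,K^c)\le\varepsilon$ for all $n$, all $\Gamma$, and all $z$ with $V(z)\le r$. Take $m,\delta,\nu_\Gamma$ from (a) for the set $K$.

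For such $z$ and $\Gamma$, let $a_n=\|P_\Gamma^n(z,\cdot)-\mu\|_{\rm TV}$. The positive and negative parts of $P_\Gamma^n(z,\cdot)-\mu$ each have mass $a_n$, of which at most $\varepsilon$ lies outside $K$. Their images under $P_\Gamma^m$ both dominate $\delta(a_n-\varepsilon)_+\nu_\Gamma$, and this common part cancels. Thus
$$a_{n+m}\le a_n-\delta(a_n-\varepsilon),\qquad\text{so}\qquad a_{jm}\le\varepsilon+(1-\delta)^j.$$
It follows that $T_{2\varepsilon}$ is bounded on $\{V\le r\}\times\mathcal Y$. By (A.1), $V(Z_n)$ is bounded in probability, and containment follows.

*Ergodicity.* Choose a new $m$ such that $\mathbb P(T_\varepsilon(Z_n,\Gamma_n)>m)\le\varepsilon$ for all $n$, and let $0\le f\le1$. For a fixed kernel the distance to $\mu$ is non-increasing in time. Hence $\mathbb E|P^m_{\Gamma_n}f(Z_n)-\mu(f)|\le2\varepsilon$. Also, by telescoping,
$$\mathbb E[f(Z_{n+m})\mid\mathcal F_n]-P_{\Gamma_n}^mf(Z_n)=\sum_{j=0}^{m-1}\mathbb E\big[(P_{\Gamma_{n+j}}-P_{\Gamma_n})P_{\Gamma_n}^{m-j-1}f(Z_{n+j})\,\big|\,\mathcal F_n\big].$$
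The right-hand side has $L^1$ norm at most $m\sum_{j=0}^{m-1}\mathbb ED_{n+j}$. Under diminishing adaptation this tends to $0$, because $D_n\le1$. So there is $n_0$, independent of $f$, such that $\bar f=f-\mu(f)$ satisfies
$$\mathbb E\,\big|\mathbb E[\bar f(Z_{n+m})\mid\mathcal F_n]\big|\le3\varepsilon\qquad\text{for }n\ge n_0.\tag{A.2}$$
This proves (3.1).

*Law of large numbers.* If $l\ge\max(j,n_0)+m$, conditioning on $\mathcal F_{l-m}$ and using (A.2) gives $|\mathbb E\,\bar f(Z_j)\bar f(Z_l)|\le3\varepsilon$. By symmetry this covers all but $O(N)$ pairs $j,l\le N$. Therefore
$$\limsup_{N\to\infty}\ \mathbb E\Big(\frac1N\sum_{n=1}^N\bar f(Z_n)\Big)^2\le3\varepsilon.$$
Since $\varepsilon$ is arbitrary, (3.2) holds for $0\le f\le1$, and hence for all bounded $f$. ∎
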